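# Target Tracking without Curvature: Tight Competitive Ratios for Convex Function Chasing with a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online optimization for target tracking (SOOTT) when the adversarial cost is neither strongly convex nor smooth, and the tracking and switching costs are norms. An agent in $\mathbb R^d$ keeps the average of its last $w+1$ actions near a moving target and pays $\lambda$ per unit of movement. This problem contains convex function chasing.

We determine its optimal competitive ratio for the worst norm, up to absolute constants, for all $w$, all $\lambda$ and all $d\ge\log(w+1)$. If $\lambda\le1$ and the current adversarial cost is visible, the ratio is $\Theta(\min\{dw,\sqrt{dw/\lambda},w/\lambda\})$. We obtain an equally tight answer when the adversary's target is hidden. For smaller $d$ our upper bounds have $d+\log(w+1)$ in place of $d$, and the extra term cannot be removed in general.

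For $1/(w+1)\le\lambda\le1$, a second algorithm is optimal in every individual norm up to logarithmic factors. In Euclidean space the optimal ratio is then $\tilde\Theta(\sqrt{w/\lambda})$, independently of the dimension. Finally, we find the best possible consistency with untrusted advice and attain it at a constant-factor loss in robustness.

## 1 Introduction

Zeynali, Sahebdel, Liu, Hajiesmaili and Sitaraman [1] introduced SOOTT, in which an agent pays three costs per step. The tracking cost compares a sliding average of its actions with a target. The adversarial cost depends on a second target that is revealed after the action. The switching cost charges for movement. Their main application divides a cluster between elastic jobs, whose service level is measured over a window, and unpredictable inelastic jobs.

The analysis in [1] uses squared Euclidean penalties and a smooth adversarial cost whose strong convexity exceeds a threshold. Natural costs in the application have no such curvature. Unserved demand costs $(x-u)_+$, and checkpointing costs are proportional to the amount of work paused. Relaxing the assumptions on the adversarial cost is the first direction left open in [1].

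We keep only convexity and measure the other two costs by an arbitrary norm. With $w=1$, zero targets and no switching cost, the substitution $x_t\mapsto(-1)^tx_t$ gives convex function chasing, whose optimal ratio is $\Theta(d)$ [4, 5, 6]. For a general window, one can replace the average by the current action at an extra cost of $w/2$ per unit of movement. Chasing algorithms then give the ratio $O(d(1+w/\lambda))$, which is infinite at $\lambda=0$. We show that the true ratio is finite at $\lambda=0$, and that in the central regime it is the square root of this bound.

**Main contributions.**

*Competitive analysis.* We give a semi-online algorithm, MOP, and a fully online algorithm, LAMP (Theorems 3.1 and 3.2). Matching lower bounds hold even against randomized algorithms (Theorem 3.3).

*Dimension-free analysis.* For $1/(w+1)\le\lambda\le1$, the optimal semi-online ratio in any given norm equals, up to logarithms, the minimax regret of online linear optimization over $(w+1)/\lambda$ rounds (Theorem 3.4). Unlike convex function chasing, the Euclidean problem therefore has a dimension-free ratio for arbitrary convex costs.

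*Learning-augmented analysis.* We determine, up to constants, the best consistency compatible with finite robustness. It depends on neither the dimension nor the norm (Theorem 4.2).

*Technical novelty.* We use two tools. The first is a periodic, blockwise perturbation of the offline problem. It charges all revisions of the offline plan to one nondecreasing quantity (Lemmas B.1 and B.3). The second is a filter identity that expands any trajectory in periodic "combs", with coefficients controlled by its tracking and switching costs (Lemma B.4). Appendix A credits the earlier ideas on which both build.

## 2 Problem Formulation

**Model and problem statement.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $w\ge1$ and $n=w+1$. At step $t$ the agent sees $\tau_t$ and $f_t$, chooses $x_t\in\mathbb D$, then sees $u_t$ and pays

$$\mathrm{Cost}_t(x)=\|r_t(x)\|+F_t(x_t)+\lambda\|x_t-x_{t-1}\|,$$

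$$r_t(x)=\frac1n\sum_{i=0}^{w}x_{t-i}-\tau_t,\qquad F_t(x)=Lf_t(x-u_t).$$

The weights $L$ and $\lambda\ge0$ are called $\lambda_1$ and $\lambda_2$ in [1]. An *online* algorithm follows this protocol. A *semi-online* algorithm also sees $u_t$ before acting.

**Assumption 1 (Domain and start).** The set $\mathbb D$ is compact, convex and contains $0$. All actions, targets and costs are zero for $t\le0$. For lower bounds, $0$ is an interior point of $\mathbb D$.

**Assumption 2 (Adversarial cost).** Each $f_t:\mathbb R^d\to\mathbb R_{\ge0}$ is convex and minimized at $0$. In the online model it is also $1$-Lipschitz.

**Assumption 3 (Weights).** $L\ge\max\{1,\lambda\}$.

Assumption 3 gives the adversarial term priority. It is no restriction in the semi-online model, where $f_t$ can be rescaled.

**Challenges.** The tracking term cannot see an $n$-periodic pattern with zero sum. The offline optimum can hold such a pattern for many windows and pay only for switching. When the agent discovers the pattern, its wrong actions remain in the window for up to $w$ more steps. Without curvature, nothing pulls the two trajectories together.

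**Competitive analysis.** Let $\mathrm{OPT}$ be the least total cost of a trajectory in $\mathbb D^T$. The ratio $\mathrm{CR}(\mathrm{ALG})$ is the least $c$ such that the expected cost of ALG is at most $c\cdot\mathrm{OPT}$ on all instances of all lengths $T$. The symbol $\lesssim$ hides absolute constants. With $1/0=\infty$, define

$$A(d)=\min\Big\{dn,\ \sqrt{\frac{dn}\lambda},\ \frac n\lambda\Big\},\qquad B(d)=\min\Big\{dn,\ \frac d\lambda,\ 1+\Big(\frac{dn}{\lambda^2}\Big)^{1/3},\ 1+\frac n\lambda\Big\}.$$

Note that $A(d)+\lambda B(d)\ge1$. Both functions change by at most a constant factor when $d$ does.

## 3 Robust Online Algorithms for SOOTT

As in [1], we first design a semi-online algorithm and then an online algorithm that simulates it.

### 3.1 MOP: A Semi-online Algorithm

The Mean Of Perturbed plans algorithm (MOP) uses the parameters

$$K=8\ln\big(1+(2n+1)2^d\big)=\Theta(d+\log n),\qquad \Gamma=K\lambda n .$$

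For an integer *width* $h\in[1,n]$, cut $\{1,\dots,n\}$ into intervals of length $h$, letting the last one have length in $[h,2h)$. Repeat this partition over $\mathbb Z$ with period $n$, and call the intervals *blocks*. A *class* is the union of all translates of one block by multiples of $n$.

MOP uses the widths $h_1=\lceil\Gamma^{1/2}\rceil$ and $h_2=\lceil\Gamma^{1/3}\rceil$, each clipped to $[1,n]$. List the classes of both widths as $\mathcal C_1,\mathcal C_2,\dots$. There are at most $2n$ of them, and each step lies in two. Define

$$R_{0,t}(y)=\lambda y_t,\qquad R_{i,t}(y)=\sum_{s\in\mathcal C_i,\ s\le t}r_s(y)\quad(i\ge1).$$

Let $p_0,p_1,\dots$ be independent vectors with density proportional to $(e^{-K\|p\|_*}-e^{-K/4})_+$.

> **Algorithm 1: MOP, step $t$.**
> 1. For each $p$, let $y^t(p)\in\mathbb D^t$ minimize $\sum_{s\le t}\mathrm{Cost}_s(y)+\sum_i\langle p_i,R_{i,t}(y)\rangle$. Break ties by least Euclidean norm.
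> 2. Form the *plan* $y^t=\mathbb E_p\,y^t(p)$.
> 3. Output $x_t=y^t_t$.

**Theorem 3.1.** *For every norm, $\mathrm{CR}(\mathrm{MOP})\lesssim A(K)+\lambda B(K)$.*

The proof is in Appendix B.1. MOP pays more than its plans only because later plans revise actions that were already played. The perturbation limits how fast block averages of the plan's prefix sums can be revised. Within a block, the plan's own switching cost limits the revision, with no dependence on $d$. The widths $h_1$ and $h_2$ balance these two effects for tracking and for switching, respectively.

### 3.2 LAMP: A Robust Algorithm for Hidden Targets

The LAgged Mean of Plans algorithm (LAMP) runs MOP one step behind. It uses neither $f_t$ nor $u_t$ before acting.

> **Algorithm 2: LAMP, step $t$.**
> 1. Compute MOP's plan $y^{t-1}$.
> 2. If $\Gamma\ge1$, output $y^{t-1}_{t-1}$.
> 3. Otherwise output a point of $\mathbb D$ nearest to $\xi_t=n\tau_t-\sum_{i=1}^wy^{t-1}_{t-i}$.

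**Theorem 3.2.** *For every norm, $\mathrm{CR}(\mathrm{LAMP})\lesssim A(K)+LB(K)$.*

The proof is in Appendix B.2.

### 3.3 Matching Lower Bounds

**Theorem 3.3.** *In $\ell_\infty^d$, the following hold for all randomized algorithms.*

*(a) Every semi-online algorithm has ratio $\Omega(A(d)+\lambda B(d))$.*

*(b) Every online algorithm has ratio $\Omega(A(d)+LB(d))$.*

*(c) If $d\ge2$ and $\lambda=0$, every online algorithm has ratio $\Omega(Ln(d+\log n))$.*

The proof is in Appendix B.3. The optimum hides a short positive pulse followed by a negative one, and the adversary exposes it one coordinate at a time. In (c), a tiny second coordinate forces the agent to guess where in the window the pulse lies.

**Remark 3.1.** For $d\ge\log n$, both algorithms are optimal in $\ell_\infty^d$ up to absolute constants. If also $\lambda\le1$, the semi-online ratio is $\Theta(A(d))$, and so is the online ratio at $L=1$. At $\lambda=0$ the online ratio is $\Theta(Ln(d+\log n))$ for all $d\ge2$.

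### 3.4 COMB: An Algorithm Adapted to the Norm

In online linear optimization, a learner picks $v_k$ with $\|v_k\|\le1$ and then sees $g_k$ with $\|g_k\|_*\le1$. Let $\mathrm{Reg}(M)$ be the minimax value of the regret $\sum_k\langle g_k,v_k\rangle+\|\sum_kg_k\|_*$ over $\lceil M\rceil$ rounds.

Assume $1/n\le\lambda\le1$, and put $N=n/\lambda$ and $J=\lceil\log_2N\rceil$. For $0\le j\le J$ let

$$M_j=2^j,\qquad \ell_j=\lceil n2^{(j-J)/2}\rceil,\qquad\beta_j=\min\{1/2,\sqrt{J/M_j}\},$$

and let $\ell_{-1}=1$ and $H=nM_J$. Write $\zeta$ for the delay operator, $(\zeta x)_t=x_{t-1}$. Let $\Pi_m=\Pi_m(\zeta)=(1+\zeta+\dots+\zeta^{m-1})/m$ and $U_j=\Pi_{M_j}(\zeta^n)$. Define the polynomials

$$P_j=\frac{\Pi_{\ell_{j-1}}-\Pi_{\ell_j}}{M_j(1-\zeta)},\qquad Q_j=\frac{nU_j(1-\zeta^{\ell_j})}{2\ell_j}\ \ (j<J),\qquad Q_J=\frac1{M_J}.$$

The *baseline* $z=\sum_jM_jU_jQ_j\tau$ can be computed online. The *comb* $(j,s)$ is the set of steps $\{s,s+n,\dots,s+(M_j-1)n\}$.

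We state Coin-betting Over Multi-scale Bases (COMB) for unconstrained actions and hidden $\Lambda$-Lipschitz costs $F_t$. Appendix B.4 reduces both models to this case. Put $G=1+2\lambda+\Lambda$.

> **Algorithm 3: COMB, on each epoch $(t_0,t_0+H]$ with $t_0=0,H,2H,\dots$**
>
> Use the $m=2H(J+1)$ combs $(j,s)$ with $s\in(t_0-H,t_0+H]$. The epoch is divided into phases. The first has budget $b=0$.
>
> At the start of a phase, give each comb wealth $W=b/(2m)$ and a fresh $M_j$-round learner with regret at most $2\mathrm{Reg}(M_j)$. Write $v$ for that learner's current point. Let $x^\circ$ equal $z$ before the phase and the played actions during it. At step $t$:
> 1. Let $Z$ be the cost of $x^\circ$ on the phase so far, and $W_t$ the total wealth. If $Z+W_t/2>b$, start a new phase with budget $2b+Z$.
> 2. Play $z_t+e_t$, where $e_t=G^{-1}\sum\beta_jWv$, summed over the combs containing $t$.
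> 3. Fix a subgradient of $\mathrm{Cost}_t$ at $x^\circ$. Let $g_s$ be the sum of the $x_s$-components of the subgradients fixed in this phase.
> 4. If $s=t-w$ is in the phase, each comb containing $s$ multiplies its wealth by $1-\beta_j\langle g_s,v\rangle/G$ and passes $g_s/G$ to its learner.

**Theorem 3.4.** *Let $1/n\le\lambda\le1$. For every norm, COMB yields a semi-online algorithm with ratio*

$$O\big(\mathrm{Reg}(N)\log N+\sqrt N\log^{3/2}N\big),$$

*and an online algorithm with $L$ times this ratio. Every randomized semi-online algorithm has ratio $\Omega\big(\sqrt N+\mathrm{Reg}(N)/\log^{3/2}N\big)$.*

The proof is in Appendix B.4. The optimum differs from the baseline by combs whose coefficients at scale $j$ have total norm $O(\sqrt{N/M_j}\,\mathrm{OPT})$. Learning a coefficient costs about $\mathrm{Reg}(M_j)$ per unit of norm.

**Remark 3.2.** Since $\mathrm{Reg}(N)\gtrsim\sqrt N$, the optimal semi-online ratio is $\tilde\Theta(\mathrm{Reg}(N))$. In Euclidean space of any dimension, it lies between $\Omega(\sqrt N)$ and $O(\sqrt N\log^{3/2}N)$.

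## 4 Learning-Augmented Algorithms for SOOTT

The online agent now receives advice $\hat x_t\in\mathbb D$ before acting. The advice may come from a prediction of $u_t$, as in [1], or from a forecast of the whole future. Let $\mathrm{ADV}$ be the total cost of $\hat x$.

**Definition 4.1.** An algorithm is *$\alpha$-consistent* if its cost is always at most $\alpha\,\mathrm{ADV}$. It is *$\beta$-robust* if its cost is always at most $\beta\,\mathrm{OPT}$.

Put

$$\rho=\min\{n,\sqrt{n/\lambda}\}+L\min\{n,1/\lambda\}.$$

The algorithm Trust Advice with Doubling (TAD) simulates a deterministic $\kappa$-competitive online algorithm $x$ that does not use $f_t$ before acting. LAMP and COMB both qualify.

> **Algorithm 4: TAD, step $t$.**
> 1. Consider the first $t$ steps with the term $F_t$ omitted. Let $a_t$ be the cost of the advice and $o_t$ the optimal cost.
> 2. Round $o_t$ up to an integer power of two, $\bar o_t$, with $\bar o_t=0$ if $o_t=0$.
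> 3. Output $\hat x_t$ if $\rho a_t\le\kappa\bar o_t$, and $x_t$ otherwise.

**Theorem 4.2.** *For every norm, TAD is $O(\rho)$-consistent and $O(\kappa)$-robust. Every randomized online algorithm with finite robustness has consistency $\Omega(\rho)$, even on optimal advice.*

The proof is in Appendix B.5.

**Remark 4.1.** Up to constants, there is no trade-off between consistency and robustness. Since $\rho=\Theta(A(1)+LB(1))$, good advice replaces $d$ by $1$ in the bound of Theorem 3.3(b), and no robust algorithm gains more.

## 5 Case Study: Elastic and Inelastic Workloads

We illustrate the bounds analytically. Let $x_t(i)\ge0$ be the share of a cluster given to elastic tenant $i$, with $\sum_ix_t(i)\le1$. Let $c_t$ be the capacity left by the hidden inelastic demand. Unserved demand costs $F_t(x)=L(\sum_ix(i)-c_t)_+$. This function is neither strongly convex nor smooth, but it is $L$-Lipschitz in $\ell_1$.

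Let $1/n\le\lambda\le1$. For one tenant, LAMP has ratio $O(\sqrt{n\log n/\lambda}+L/\lambda)$. For $d$ tenants, the standard bound $\mathrm{Reg}(N)=O(\sqrt{N\log2d})$ in $\ell_1^d$ gives COMB the ratio $\tilde O(L\sqrt{(w/\lambda)\log 2d})$.

## 6 Concluding Remarks

With norm penalties, sliding-window tracking is competitive for arbitrary convex costs. Its optimal ratio for the worst norm is now known up to constants whenever $d\ge\log n$. For smaller $d$, including $d=1$, our bounds can differ by a factor $O(\log n)$. Closing this gap remains open, as does removing the logarithms from Theorem 3.4. We make no claim about running time.

## A Additional Literature Review

**Online optimization with memory.** The competitive guarantees for multi-step memory in [1, 2, 14] assume strong convexity and squared penalties, and those in [15] assume quadratic costs. Our penalties are unsquared, so our theorems complement these results. Simulating a semi-online algorithm one step behind comes from [1, 2].

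**Convex function chasing.** The $O(d)$ bound is due to [4, 5], and [6] proves a matching lower bound in every norm. The dimension-free bounds in [3, 16, 17] need growth or other structure in the costs. MOP descends from Sellke's functional Steiner point [4] and from the perturbed leader [8]. Averages of perturbed minimizers also appear in [18], which links nested chasing to sequential fat-shattering. Our lower bounds adapt the coordinate-by-coordinate adversary of [7] and the delayed surprise of [3].

**Online learning and advice.** Running one learner per element of a temporal dictionary is the method of [10]. Separating a direction from a wealth-driven magnitude is due to [11], and handling delay by residue classes to [19]. We take the relation between regret and shattering from [9]. TAD follows the doubling approach used in [12]. Its lower bound uses the observation, familiar from [13], that a robust algorithm cannot move while the optimum may still be zero.

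## B Proofs of Theoretical Results

We begin with five lemmas. Write $S_a(y)=\sum_{s\le a}y_s$ for prefix sums, so that

$$S_a(y)=n\sum_{k\ge0}\big(r_{a-kn}(y)+\tau_{a-kn}\big).\tag{1}$$

**Lemma B.1 (Stable plans).** *There is a nondecreasing sequence $\Phi_t$, zero for $t\le0$, with $\Phi_T\le3\,\mathrm{OPT}$. Writing $\Phi(u,t)=\Phi_t-\Phi_u$, for all $u\le t$ and all $i$ it satisfies*

$$\sum_{s=u+1}^t\mathrm{Cost}_s(y^t)\le2\Phi(u,t),\tag{2}$$

$$\|R_{i,t}(y^t)-R_{i,u}(y^u)\|\le K\Phi(u,t).\tag{3}$$

*Proof.* Let $V_t(p)$ be the minimum in Algorithm 1, with $V_t=0$ for $t\le0$. Suppose all $\|p_i\|_*\le1/4$. The perturbation adds $\sum_i\langle p_i,R_{i,s}(y)-R_{i,s-1}(y)\rangle$ to step $s$, which is at most $\frac12\mathrm{Cost}_s(y)$ in absolute value. Hence $V_T\le\frac32\mathrm{OPT}$. The first $u$ entries of $y^t(p)$ are feasible for $V_u$, so

$$V_t(p)-V_u(p)\ge\frac12\sum_{s=u+1}^t\mathrm{Cost}_s(y^t(p))\ge0 .$$

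Write the density of $p_i$ as $\varphi(p)=c_0(e^{-K\|p\|_*}-e^{-K/4})_+$. Let $\psi$ equal $c_0e^{-K/4}$ on the dual ball of radius $1/4$, and zero elsewhere. For $\|\theta\|_*\le1$ we have $|\partial_\theta\varphi|\le K(\varphi+\psi)$ almost everywhere. Comparing with the integral of $\varphi$ over the ball of radius $1/8$ gives

$$\int\psi\le\frac{2^d}{e^{K/8}-1}=\frac1{2n+1}.$$

Let $\mu$ be the product density of $p$, and let $\mu_i$ be $\mu$ with its $i$-th factor replaced by $\psi$. Then $\tilde\mu=\mu+\sum_i\mu_i$ has mass at most $2$. Put $\Phi_t=\int V_t\,\tilde\mu$. Monotonicity and $\Phi_T\le3\,\mathrm{OPT}$ follow. Jensen's inequality and $\mu\le\tilde\mu$ give (2).

The function $V_t$ is concave and Lipschitz, with $\nabla_{p_i}V_t=R_{i,t}(y^t(p))$ almost everywhere. Since $R_{i,t}$ is affine, integration by parts in $p_i$ gives

$$\langle\theta,R_{i,t}(y^t)-R_{i,u}(y^u)\rangle=-\int(V_t-V_u)\,\partial_\theta\mu\le K\int(V_t-V_u)(\mu+\mu_i)\le K\Phi(u,t).$$

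Maximizing over $\theta$ proves (3). ∎

**Lemma B.2 (Interpolation).** *Let $I,I'$ be the two blocks of width $h$ just before the block containing $a$. Suppose the means of $S_b(\delta)$ over $b\in I$ and over $b\in I'$ have norm at most $\sigma$. Suppose also that $\delta$ has total variation at most $\omega$ on $[a-6h,a]$. Then $\|S_a(\delta)\|+h\|\delta_a\|\lesssim\sigma+h\omega$.*

*Proof.* Both blocks lie in $(a-6h,a)$. For $b$ in either block, $\|S_b(\delta)-S_a(\delta)+(a-b)\delta_a\|\le6h\omega$. Averaging over a block with center $c$ gives

$$\|S_a(\delta)-(a-c)\delta_a\|\le\sigma+6h\omega.$$

The two centers are at least $h$ apart, so subtracting bounds $h\|\delta_a\|$. Either inequality then bounds $\|S_a(\delta)\|$. ∎

**Lemma B.3 (Revisions).** *Let $h\in\{h_1,h_2\}$ and $a\le u\le t$. Let $\delta=y^t-y^u$ on steps up to $u$. For every block $I\subset(-\infty,u]$ of width $h$,*

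$$\Big\|\frac1{|I|}\sum_{b\in I}S_b(\delta)\Big\|\le\frac nh\big[K\Phi(u,t)+4\Phi(u',t)\big],\qquad u'=\min\{u,\min I+w\}.\tag{4}$$

*Moreover,*

$$\|S_a(\delta)\|+h\|\delta_a\|\lesssim\frac{Kn}h\Phi(u,t)+\Big(\frac nh+\frac h\lambda\Big)\Phi(a-6h,t),\tag{5}$$

$$\|\delta_a\|\le4\Big(\frac1n+\frac1\lambda\Big)\Phi(a-2n,t).\tag{6}$$

*If $h=1$, the term $h/\lambda$ in (5) can be omitted.*

*Proof.* Let $\mathcal C_i$ be the class of $I$. By (1),

$$\sum_{b\in I}S_b(\delta)=n\big[R_{i,\max I}(y^t)-R_{i,\max I}(y^u)\big].$$

The bracket differs from the vector in (3) only by residuals of the two plans at steps $s\ge\min I+n>u'$. By (2), these have total norm at most $4\Phi(u',t)$. This proves (4).

By (2), the variation of $\delta$ on $[a-k,a]$ is at most $4\Phi(a-k,t)/\lambda$. So (5) follows from (4) and Lemma B.2. If $h=1$, apply (4) directly to the blocks $\{a\}$ and $\{a-1\}$.

For (6), the vector $r_b(y^t)-r_b(y^u)$ is the mean of $\delta$ over $(b-n,b]$. Its average over $b\in(a-n,a]$ has norm at most $4\Phi(a-n,t)/n$, by (2). This average differs from $\delta_a$ by at most the variation of $\delta$ on $[a-2n,a]$. ∎

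**Lemma B.4 (Comb expansion).** *Let $1/n\le\lambda\le1$. Every trajectory $y$ satisfies $y_t-z_t=\sum c^j_s$, summed over the combs $(j,s)$ containing $t$, for coefficients $c^j_s$ with*

$$\sum_{s\in(a,t]}\|c^j_s\|\le2\sqrt{N/M_j}\sum_{s\in(a-H,t]}\mathrm{Cost}_s(y)\qquad\text{for all }a\le t.\tag{7}$$

*Consequently,*

$$\sum_{s\in(t-n,t]}\|y_s-z_s\|\le7\sqrt N\sum_{s\in(t-2H,t]}\mathrm{Cost}_s(y).\tag{8}$$

*Proof.* For $j<J$ we have $U_j-U_{j+1}=\frac12M_jU_j^2(1-\zeta^n)$. Also $(1-\zeta^n)\Pi_\ell=n\Pi_n(1-\zeta^\ell)/\ell$. Set $U_{J+1}=0$ and note that $\ell_J=n$. Then for all $j\le J$,

$$M_jU_jQ_j\Pi_n=(U_j-U_{j+1})\Pi_{\ell_j},\qquad M_jU_jP_j(1-\zeta)=U_j(\Pi_{\ell_{j-1}}-\Pi_{\ell_j}).$$

The sum of all these terms telescopes to $U_0\Pi_1=1$. Apply this identity to $y$ and use $\Pi_ny=r(y)+\tau$. This gives

$$y-z=\sum_jM_jU_jc^j,\qquad c^j=P_j(1-\zeta)y+Q_jr(y),$$

which is the claimed expansion.

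Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a polynomial. The coefficients of $M_jP_j$ are partial sums of those of $\Pi_{\ell_{j-1}}-\Pi_{\ell_j}$. They lie in $[0,1]$, and at most $\ell_j$ are nonzero. Since $N\le2^J<2N\le2n^2$, we have $\ell_j\le2n2^{(j-J)/2}$. Therefore

$$\|P_j\|_1\le\ell_j/M_j\le2\lambda\sqrt{N/M_j},\qquad\|Q_j\|_1\le n/\ell_j\le2\sqrt{N/M_j}.$$

Both polynomials have degree at most $H$, which proves (7).

A window of $n$ steps meets each comb at most once. Summing (7) over $j$ with $a=t-H$ gives (8). ∎

Following [9], call $(\gamma,M)$ *shattered* if the following holds. There are dual vectors $\theta_k$ with $\|\theta_k\|_*\le1$ and reals $s_k$, each depending only on $\sigma_1,\dots,\sigma_{k-1}$. For every $\sigma\in\{\pm1\}^M$, some $v$ with $\|v\|\le1$ satisfies

$$\sigma_k(\langle\theta_k,v\rangle-s_k)\ge\gamma\qquad(1\le k\le M).$$

Every norm shatters $(1,1)$, and $\ell_\infty^d$ shatters $(1,d)$.

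In all lower bounds we rescale so that $\mathbb D$ contains the unit ball. We divide time into *periods* of $n$ *slots*.

**Lemma B.5 (Hidden pulses).** *If $(\gamma,M)$ is shattered and $\gamma>0$, every randomized semi-online algorithm has ratio $\Omega(\gamma A(M))$, even for $1$-Lipschitz $f_t$.*

*Proof.* Fix an integer $1\le h\le\max\{1,n/4\}$. Take $\tau=0$ and draw $\sigma$ uniformly. In period $k$ use the costs

$$F(x)=\begin{cases}0&\text{in slots }1,\dots,h,\\ L\big(\gamma+\sigma_k(\langle\theta_k,x\rangle+s_k)\big)_+&\text{in slots }h+1,\dots,2h,\\ L(\sigma_k\langle\theta_k,x\rangle)_+&\text{in the remaining slots.}\end{cases}$$

Each has the form $Lf(x-u)$ required by Assumption 2.

The *pulse trajectory* plays $v$, $-v$ and $0$ on these three ranges in every period. It has no adversarial cost. Its window sums vanish from step $2h$ on, and their norms before that add up to at most $h^2$. Thus

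$$\mathrm{OPT}\le h^2/n+4\lambda M.\tag{9}$$

Let $F^{(k)}$ be the agent's adversarial cost in period $k$. Let $\Sigma$ be its window sum at a slot $i\ge2h$. Let $\Sigma^-$ be the part of $\Sigma$ played before slot $h+1$ of this period. Since $L\ge1$,

$$\|\Sigma\|\ge-\sigma_k\langle\theta_k,\Sigma\rangle\ge h\gamma-F^{(k)}-\sigma_k\big(\langle\theta_k,\Sigma^-\rangle-hs_k\big).\tag{10}$$

The last bracket is independent of $\sigma_k$, so $\mathbb E\|\Sigma\|\ge h\gamma-\mathbb EF^{(k)}$. There are at least $n/2$ such slots. The expected cost of the period is therefore at least

$$\mathbb EF^{(k)}+\tfrac12\big(h\gamma-\mathbb EF^{(k)}\big)_+\ge h\gamma/2.$$

Hence the ratio is $\Omega(\gamma Mh/(h^2/n+\lambda M))$. Choose $h$ within a constant factor of $\sqrt{\lambda Mn}$ clipped to $[1,n]$. The three cases of the clipping give the three terms of $A(M)$. ∎

### B.1 Proof of Theorem 3.1

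We repeatedly use $\sum_{t\le T}\Phi(t-k,t)\le k\Phi_T$.

*Adversarial cost.* By (2), $\sum_t\mathrm{Cost}_t(y^t)\le2\Phi_T$. This bounds $\sum_tF_t(x_t)$.

*Tracking cost.* We have $r_t(x)=r_t(y^t)+E_t/n$, where $E_t=\sum_{s=t-w}^t(y^s_s-y^t_s)$. Let $h=h_1$. Choose $t-n=a_0<\dots<a_k=t$ with all gaps equal to $h$, except for a possibly shorter last one. Telescoping gives

$$E_t=\sum_{i=1}^k\ \sum_{s\in(a_{i-1},a_i]}(y^s_s-y^{a_i}_s)-\sum_{i=1}^kS_{a_{i-1}}(y^{a_i}-y^{a_{i-1}})+S_{a_0}(y^t-y^{a_0}).$$

Put $\eta=Kn/h+h/\lambda$, or $\eta=Kn$ if $h=1$. By (5), the terms with index $i$ have total norm $\lesssim\eta\,\Phi(a_{i-1}-6h,a_i)$. The last term has norm $\lesssim\eta\,\Phi(t-7n,t)$.

Each step lies in at most seven of the intervals $(a_{i-1}-6h,a_i]$. Hence $\|E_t\|\lesssim\eta\,\Phi(t-7n,t)$. Alternatively, (6) gives $\|E_t\|\lesssim(1+n/\lambda)\Phi(t-3n,t)$. Summing over $t$, the tracking cost is

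$$\lesssim\big(1+\min\{\eta,n/\lambda\}\big)\Phi_T.$$

If $\Gamma\le1$, then $\eta=Kn=A(K)$. If $1<\Gamma\le n^2$, then $\eta\lesssim\sqrt{Kn/\lambda}=A(K)$. If $\Gamma>n^2$, then $n/\lambda=A(K)$. So the tracking cost is $\lesssim(1+A(K))\Phi_T$.

*Switching cost.* Let $\mathrm{Mov}=\sum_t\|x_t-x_{t-1}\|$. By (3) with $i=0$, we have $\lambda\,\mathrm{Mov}\le K\Phi_T$. If $\Gamma<1$, this is at most $A(K)\Phi_T$ and the theorem follows.

Let $\Gamma\ge1$. By (2),

$$\|x_t-x_{t-1}\|\le2\Phi(t-1,t)/\lambda+\|y^t_{t-1}-y^{t-1}_{t-1}\|.$$

Bound the last term by (6), or by (5) with $h=h_2$, and sum over $t$. Together with the previous estimate, this gives

$$\mathrm{Mov}\lesssim\min\Big\{\frac K\lambda,\ 1+\frac n\lambda,\ \frac{Kn}{h_2^2}+\frac n{h_2}+\frac{h_2}\lambda\Big\}\Phi_T.$$

If $\Gamma^{1/3}\le\min\{K,n\}$, the third entry is $\lesssim\Gamma^{1/3}/\lambda=(Kn/\lambda^2)^{1/3}$. Otherwise one of the first two entries is at most $1+\Gamma^{1/3}/\lambda$. Also $1+\Gamma^{1/3}/\lambda\le2Kn$. Therefore

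$$\mathrm{Mov}\lesssim B(K)\Phi_T\qquad(\Gamma\ge1).\tag{11}$$

Adding the three costs and using $\Phi_T\le3\,\mathrm{OPT}$ proves the theorem. ∎

### B.2 Proof of Theorem 3.2

Let $\tilde x$ and $x$ be the actions of LAMP and MOP. The total cost is Lipschitz in each action with constant $1+L+2\lambda\le4L$. It therefore suffices to show that $\sum_t\|\tilde x_t-x_t\|\lesssim B(K)\Phi_T$. For $\Gamma\ge1$ this is (11).

For $\Gamma<1$ we have $h_1=1$ and $B(K)=Kn$. With $\delta=y^t-y^{t-1}$,

$$x_t-\xi_t=n\,r_t(y^t)-S_{t-1}(\delta)+S_{t-n}(\delta).$$

Apply (2) to the first term, and (4) to the blocks $\{t-1\}$ and $\{t-n\}$. For both blocks $u'=t-1$, so $\|x_t-\xi_t\|\lesssim Kn\,\Phi(t-1,t)$. Since $x_t\in\mathbb D$, we have $\|\tilde x_t-x_t\|\le2\|\xi_t-x_t\|$. Summing over $t$ completes the proof. ∎

### B.3 Proof of Theorem 3.3

*Parts (a) and (b).* Lemma B.5 gives the term $A(d)$.

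For the other term, take $\tau=0$ and a uniform $\sigma\in\{\pm1\}^d$. Select $d$ steps. At the $j$-th selected step use $F(x)=L|x(j)-\sigma_j|$, with $\sigma_j$ carried by $u_t$. Elsewhere use $F=0$.

At the $j$-th selected step, an online algorithm pays at least $L$ in expectation. A semi-online algorithm pays at least $\lambda|x_{t-1}(j)-\sigma_j|$, which has expectation at least $\lambda$. It remains to select the steps so that $d/\mathrm{OPT}\gtrsim B(d)$.

First, use slots $1,\dots,h$ of $\lceil d/h\rceil$ periods. As in (9), the pulse trajectory with $v=\sigma$ costs at most $h^2/n+4\lambda(1+d/h)$. Choose $h$ within a constant factor of $(\lambda dn)^{1/3}$ clipped to $[1,n]$. Then

$$d/\mathrm{OPT}\gtrsim\min\{dn,\ d/\lambda,\ (dn/\lambda^2)^{1/3},\ n/\lambda\}.$$

Second, use steps $1,\dots,d$ and stop. The constant trajectory $\sigma$ costs at most $\lambda+d$, so $d/\mathrm{OPT}\gtrsim\min\{1,d/\lambda\}$. The two minima add up to at least $B(d)$, so one of the two selections suffices.

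*Part (c).* By (b), it suffices to prove the bound $\Omega(Ln\log n)$ for $n\ge4$. The instance uses only the first two coordinates. Let $v=(1,1/n)$ and $\tau_t=(0,1/n^2)$.

Call the slots $1,3,\dots,2\lfloor n/2\rfloor-1$ *sites*. Initially all sites are live. At a live site, $f$ is the distance to the segment $[0,v]$. At every other slot, $f(x)=|x(2)|$. Normally $u_t=0$.

In each period, with probability $\pi=1/(1+Ln^2)$, one uniformly random live site is killed. It receives $u_t=-v$ in that period and is dead afterwards. The instance ends with the period in which only one live site remains, which happens almost surely.

The offline player repeats $v$ at the surviving site, $(-1,0)$ in the next slot, and $0$ elsewhere. It has no adversarial cost, and no tracking cost after the first period. Thus $\mathrm{OPT}\le2/n$.

Condition on the agent's randomness and on the history before a period with $j\ge2$ live sites. Let $x_1,\dots,x_n$ be the actions it would take in this period if no site were killed. Put $Z=\sum_{s\text{ live}}x_s(1)_+$.

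Suppose no site is killed. Then $x_s(2)\le x_s(1)_+/n+2F_s(x_s)$ at live sites, and $x_s(2)\le F_s(x_s)$ elsewhere. So the tracking cost at the last slot is at least $(1-Z)/n^2-\frac2n\sum_sF_s(x_s)$. Including the adversarial cost, the period costs at least $(1-Z)_+/n^2$.

Suppose instead that site $s$ is killed. The agent still plays $x_s$ there, because $u_t$ is hidden. It pays at least $Lx_s(1)_+$.

The expected cost of the period is therefore at least

$$(1-\pi)\frac{(1-Z)_+}{n^2}+\frac{\pi LZ}j\ge\frac{\pi L}j.$$

The expected number of periods that begin with $j$ live sites is $1/\pi$. Hence the agent pays at least $L\sum_{j=2}^{\lfloor n/2\rfloor}1/j=\Omega(L\log n)$ in expectation. ∎

### B.4 Proof of Theorem 3.4

*Facts about regret.* Let $\mathcal R(M)=\sup\mathbb E\|\sum_{k\le M}\sigma_k\theta_k\|_*$. Here the signs are independent and uniform, and each $\theta_k$ lies in the dual unit ball and depends only on earlier signs.

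Random signs show that $\mathcal R\le\mathrm{Reg}$, and [9, Theorem 7] gives $\mathrm{Reg}\le2\mathcal R$. By [9, Proposition 9], for $0<\alpha\le1$,

$$\mathcal R(M)\le4\alpha M+12\sqrt M\int_\alpha^1\sqrt{\mathrm{fat}_\beta\log(2eM/\beta)}\,d\beta,\tag{12}$$

where $\mathrm{fat}_\beta$ is the largest $k$ for which $(\beta/2,k)$ is shattered.

The function $\mathcal R$ is nondecreasing and subadditive. It also satisfies $\mathcal R(kM)\ge\sqrt{k/2}\,\mathcal R(M)$. To see this, repeat each vector $k$ times and branch on the sign of the sum of its $k$ signs, breaking ties by the first. These branch signs are uniform and independent of the absolute sums, so the inequalities of Jensen and Khintchine apply. It follows that

$$\mathrm{Reg}(M_j)\lesssim\sqrt{M_j/N}\,\mathrm{Reg}(N)\qquad(0\le j\le J).\tag{13}$$

*Lower bound.* Let $M=\lceil N\rceil$. Let $\Delta\ge1$ be the supremum of $\gamma\sqrt k$ over shattered pairs $(\gamma,k)$ with $k\le M$. For such $k$ we have $A(k)\gtrsim\sqrt{kN}$, because $\lambda n\ge1$. So Lemma B.5 gives the lower bound $\Omega(\Delta\sqrt N)$.

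Put $\alpha=2\Delta/\sqrt M$. If $\alpha>1$, then $\mathcal R(M)\le M\le2\Delta\sqrt M$. Otherwise, every $\beta>\alpha$ has $\mathrm{fat}_\beta<M$, and hence $\sqrt{\mathrm{fat}_\beta}\le2\Delta/\beta$. Then (12) gives $\mathcal R(M)\lesssim\Delta\sqrt N\log^{3/2}N$. This proves the lower bound.

*Reduction to unconstrained Lipschitz costs.* The total tracking and switching cost is $3$-Lipschitz in each action.

In the semi-online model, run COMB on $\tilde F_t(x)=\min_{x'\in\mathbb D}\{F_t(x')+3\|x-x'\|\}$ and play the minimizing $x'$. In the online model, run it on $\tilde F_t=F_t+(L+3)\,\mathrm{dist}(\cdot,\mathbb D)$ and play a nearest point of $\mathbb D$.

In both cases the true cost is at most COMB's cost with $\tilde F$, and $\tilde F_t\le F_t$ on $\mathbb D$. We obtain $G=O(1)$ and $G=O(L)$, respectively. It remains to analyze Algorithm 3.

*One phase.* Fix a comparator $y$ and an epoch $(t_0,t_0+H]$. Let $C$ be the cost of $y$ on $(t_0-2H,t_0+H]$. We claim that there is

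$$\kappa=O\big(G(J\,\mathrm{Reg}(N)+J^{3/2}\sqrt N)\big),\qquad\kappa\ge8G\sqrt N,$$

such that Line 1 never ends a phase with $b>\kappa C$.

Suppose such a phase has played steps $t_1,\dots,t-1$. For the analysis, carry out all pending updates using the current vectors $g_s$, which satisfy $\|g_s\|_*\le G$. Let $W'$ be the resulting total wealth.

Each comb has been updated at most once since the test at step $t-1$, by a factor in $[\frac12,\frac32]$. Hence $W'\le\frac32W_{t-1}\le3b$ and $W_t\le2W'$. In particular, no comb's wealth has grown by a factor larger than $6m$.

Use $\ln(1+q)\ge q-q^2$ for $|q|\le\frac12$. Summing over the steps of one comb within the phase gives

$$-\sum_s\langle g_s,v\rangle/G\le\ln(6m)/\beta_j+\beta_jM_j.$$

The learner's regret bound also holds for fewer than $M_j$ rounds, by padding with zeros. Since $\ln(6m)=O(J)$, we get

$$\Big\|\sum_sg_s\Big\|_*\le GD_j,\qquad D_j:=2\mathrm{Reg}(M_j)+\frac{\ln(6m)}{\beta_j}+\beta_jM_j\lesssim\mathrm{Reg}(M_j)+J+\sqrt{JM_j}.$$

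By convexity,

$$Z-C\le\sum_{s=t_1}^{t-1}\langle g_s,e_s\rangle-\sum_{s=t_1}^{t-1}\langle g_s,y_s-z_s\rangle-\sum_{s=t_1-w}^{t_1-1}\langle g_s,y_s-z_s\rangle.$$

The first sum equals $b/2-W'$, by the wealth update. Expanding the second in combs and using (7) bounds its absolute value by $2GC\sum_jD_j\sqrt{N/M_j}$. The third is at most $7G\sqrt N\,C$ in absolute value, by (8).

With (13), these bounds give $Z+W'\le b/2+\kappa C/2$ for a $\kappa$ of the stated order. Thus $Z+W_t/2\le b$, which proves the claim.

*One epoch.* When step $t$ is played in a phase with budget $b$, we have $Z+W_t/2\le b$. The phase's bets at steps in $(t-n,t]$ come from distinct combs, none of which has been updated since betting. So

$$G\sum_{s\in(t-n,t],\ s\ge t_1}\|e_s\|\le W_t/2\le b.\tag{14}$$

By (8) and (14), $\mathrm{Cost}_t(x^\circ)\le C+7G\sqrt N\,C+b\le b+\kappa C$. Every phase therefore finishes with $Z\le2b+\kappa C$. By the claim, every budget is then at most $5\kappa C$.

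Budgets at least double, so they add up to at most $10\kappa C$. Each final value of $Z$, except the last, is at most the next budget. These values therefore add up to $O(\kappa C)$.

The played trajectory differs from a phase's $x^\circ$ only through the bets of earlier phases. Only the last $w$ bets of a phase affect later costs, and by (14) they add at most $b$ in total. So the cost attributable to the epoch is $O(\kappa C)$. Each step of $y$ is counted in at most three epochs, which completes the proof. ∎

### B.5 Proof of Theorem 4.2

*Lower bound.* While the input could still end with $\tau=0$ and $\mathrm{OPT}=0$, an algorithm with finite robustness must almost surely play $0$, whatever the advice.

Use the instance of Lemma B.5 with $\gamma=M=1$, $s_1=0$ and $\sigma_1=1$, and supply optimal advice. Then $\Sigma^-=0$ in (10), so the ratio is $\Omega(A(1))$.

Next use a single step with $\tau_1=0$, $f_1=\|\cdot\|$ and $\|u_1\|=1$, again with optimal advice. The agent must play $0$, because $u_1=0$ is possible. It pays $L$, while $\mathrm{OPT}\le1/n+\lambda$.

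Together these instances give the bound $\Omega(\rho)$. They also show that $\kappa\gtrsim\rho$.

*The cost of a switch.* Define the seminorm

$$\mathrm{gap}_t(e)=L\|e_t\|+\frac1n\sum_{i=1}^w\|S_t(e)-S_{t-i}(e)\|.$$

Charge each step of TAD the cost that the followed trajectory pays at that step. By the triangle inequality and $\lambda\le L$, a switch after step $t$ adds at most $\mathrm{gap}_t(\hat x-x)$ to these charges.

Let $e$ be the difference of two trajectories whose tracking and switching costs through step $t$ add up to $Y$. By (1), for $b\le t$ we have $\|S_b(e)\|\le nY$, and block means of $S_b(e)$ have norm at most $nY/h$. The variation of $e$ is at most $Y/\lambda$, so $\|e_t\|\le\min\{2n,1/\lambda\}Y$. If $\lambda n\ge1$, also apply Lemma B.2 with $h=\min\{n,\lceil\sqrt{\lambda n}\rceil\}$. In all cases,

$$\mathrm{gap}_t(e)\lesssim\rho Y.\tag{15}$$

Let $y$ attain $o_t$, and extend it by the constant $y_t$. Consider the instance that has $F_s=L\|\cdot-y_t\|$ for $t\le s\le t+w$, and whose targets after step $t$ are the window averages of $y$. Its optimum is at most $o_t$. On this instance the simulated algorithm makes the same first $t$ moves and pays at most $\kappa o_t$.

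For $s>t$, its residual is the window average of $x-y$, and its adversarial cost is at least $\|x_s-y_s\|$. Removing the terms after step $t$ from these windows shows that $\mathrm{gap}_t(x-y)\le\kappa o_t$. With (15) and $o_t\le a_t$, we obtain

$$\mathrm{gap}_t(\hat x-x)\lesssim\rho a_t+\kappa\bar o_t.\tag{16}$$

*Upper bound.* We bound each of the three contributions by $O(\min\{\rho\,\mathrm{ADV},\kappa\,\mathrm{OPT}\})$.

Let $t$ be the last step that follows the advice. The advice steps are charged at most $a_t+F_t(\hat x_t)\le\mathrm{ADV}$. Also $\rho a_t\le2\kappa\,\mathrm{OPT}$. Comparing $\hat x$ with the offline optimum in (15) gives $F_t(\hat x_t)\lesssim\mathrm{OPT}+\rho(a_t+\mathrm{OPT})\lesssim\kappa\,\mathrm{OPT}$.

Now let $t$ be the last step that follows $x$. Those steps are charged at most $\kappa\,\mathrm{OPT}$. By the instance above, they are also charged at most

$$\kappa o_t+F_t(x_t)\le\kappa o_t+F_t(\hat x_t)+\mathrm{gap}_t(\hat x-x).$$

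This is $\lesssim\rho\,\mathrm{ADV}$, by (16) and $\kappa\bar o_t<\rho a_t$.

Finally, let $\nu_t=\min\{\rho a_t,\kappa\bar o_t\}$. Both entries are nondecreasing, and their order reverses at a switch. So by (16), a switch after step $t$ adds $O(\nu_{t+1})$.

At a switch to $x$ we have $\nu_{t+1}=\kappa\bar o_{t+1}$. Between two such switches $\bar o$ strictly increases, so it at least doubles. Switches alternate in direction. Their total cost is therefore $O(\nu_T)$, and $\nu_T\le2\min\{\rho\,\mathrm{ADV},\kappa\,\mathrm{OPT}\}$. ∎
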